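# Sharp Asymptotics for the Support Count and Reliability of Ellipsoidal Interval Predictors with Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** An ellipsoidal interval predictor model with $m$ regressors has about $m^2/2$ parameters. A posteriori guarantees replace this number by the number of support samples. We determine that count, and the true risk, for a linear system with Gaussian regressors and independent noise, with the regressor covariance as weighting matrix. The count is asymptotic to $\frac12m\ln^2(N/m)$ for Gaussian noise and to $(3mN^2/4)^{1/3}$ for uniform noise, where $N$ is the sample size. The risk is asymptotic to the count divided by $N$. These laws hold when $m$ and $N/m$ tend to infinity, the stated count is $o(m^2/\ln N)$, and the number of discarded samples is of smaller order than the count. In this regime no valid certificate improves on that of Wang et al. (2020) by a constant factor. When a fixed fraction of the samples is discarded optimally, under symmetric unimodal noise and a corresponding growth condition, the risk exceeds that fraction by at least an explicit multiple of $(m/N)^{1/3}$.

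*Keywords:* Interval predictor model, support samples, lower bounds, semidefinite programming, random matrices.

## 1. INTRODUCTION

An interval predictor model (IPM) is fitted by making an interval narrow while it covers the recorded outputs. Its risk is the probability of missing a new output. Campi et al. (2009) bounded the risk through the number of parameters, which is quadratic in the number of regressors for their ellipsoidal model.

Following Campi and Garatti (2018), Wang et al. (2020) gave a bound that uses the observed number of support samples and allows discarding. They applied it to the ellipsoidal model and noted that it remains available when parameters outnumber samples. Whether it is then informative depends on how many support samples occur.

Other work has sharpened the passage from count to risk. Garatti and Campi (2022) showed that, for non-degenerate problems without discarding, the risk is close to the count divided by the sample size. Romao et al. (2020) obtained tight bounds for a particular removal scheme. Paccagnan and Tirlea (2026) and Calafiore (2026) proved worst-case sharpness by constructing extremal problems. None of these results evaluates the count for the ellipsoidal model.

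We evaluate it for Gaussian regressors, including the leading constant. The count can be far below the number of parameters, but it is of larger order than the number of regressors and grows with the sample size. For uniform noise the growth is so fast that the risk decays only like $(m/N)^{1/3}$ throughout the range we treat. This limits every certificate, even one designed with knowledge of the distribution.

Our methods draw on two other subjects. Gaussian comparison has been used to analyze minimum-norm interpolation, including matrix sensing with Gaussian measurement matrices (Koehler et al. (2021); Zhou et al. (2023)). Our equation (3) resembles the identities found there, but our measurement matrices have rank one. Such measurements occur in fitting an ellipsoid through random points (Bandeira and Maillard (2023); Bandeira et al. (2024)), where the question is feasibility with order $m^2$ points. Here we need the smallest trace under one-sided constraints, and the number of constraints that bind.

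## 2. ELLIPSOIDAL INTERVAL PREDICTOR MODEL

### 2.1 Problem setup

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{Tr}(AB)$. Positive and negative parts are $x_+$ and $x_-$. The constant $C$ may change between occurrences, and "w.h.p." means with probability tending to one.

**Assumption 1.** The samples $(\phi_i,y_i)$, $i=1,\dots,N$, are independent copies of $(\phi,\ c_0^T\phi+e)$. Here $\phi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$ with $\Sigma\succ0$, and $e$ is independent of $\phi$ with a fixed atomless law. Limits are taken with $m\to\infty$ and $N/m\to\infty$.

The ellipsoidal IPM $F(\phi)$ has center $c^T\phi$ and half-width $\sqrt{\phi^TP\phi}+\gamma$. Its risk is $V(F)=\mathbb P\{y\notin F(\phi)\}$, and its reliability is $1-V(F)$.

### 2.2 Discarding and support samples

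For a set $D$ of discarded indices, let $F_D$ solve
$$
\min_{c,\ P\succeq0,\ \gamma\ge0}\ \operatorname{Tr}(P\Sigma)+\gamma^2
\quad\text{s.t.}\quad |y_i-c^T\phi_i|\le\sqrt{\phi_i^TP\phi_i}+\gamma,\quad i\notin D. \tag{1}
$$
This convex problem is program (9) of Wang et al. (2020), with weight $W=\Sigma$ and with $P\succ0$ closed to $P\succeq0$. The minimum is attained. Ties are resolved by the least Euclidean norm of $(c,P,\gamma)$. *Optimal discarding* minimizes the cost over all $D$ of a given size $n$.

**Definition 2.** An index $i\notin D$ is a *support sample* if removing it changes the solution. Their number is $s^*(D)$.

**Lemma 3.** Almost surely, for every $D$, the support samples are exactly the active constraints of (1), and they alone yield the same solution.

*Proof.* Suppose that removing inactive constraints gave a better solution, in cost or in the tie-break. By convexity, a short step towards it would be feasible and better, which is impossible. Conversely, an active sample $i$ that is not a support sample lies on the boundary of $F_{D\cup\{i\}}$. That predictor is independent of sample $i$, so this event has probability zero. There are finitely many pairs $(D,i)$. ∎

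## 3. LIMITS OF RELIABILITY GUARANTEES

### 3.1 Existing bounds

Problem (1) has $d=m(m+1)/2+m+1$ variables. The a priori bounds of Campi and Garatti (2008, 2011) certify at best a risk of about $d/N$, and certify nothing if $N<d$.

For a fixed confidence parameter $\beta\in(0,1)$, the certificate of Wang et al. (2020, Theorem 9) is $\varepsilon_n(s^*)$. Here $1-\varepsilon_n(k)$ is the smallest root in $[0,1]$ of
$$
\frac{\beta}{N+1}\sum_{j=k}^{N-n}\binom jk t^{j-k}-\binom Nk\binom{N-k}n t^{N-n-k}(1-t)^n. \tag{2}
$$

### 3.2 Main results

Let $S(t)=\mathbb P\{|e|>t\}$.

**Assumption 4.** Either (G) $e$ is centered Gaussian, or (B) $|e|\le\bar e$ and $S(t)\sim\kappa(1-t/\bar e)^\alpha$ as $t\uparrow\bar e$, for some $\kappa,\alpha>0$.

Uniform noise is case (B) with $\kappa=\alpha=1$. Define $w>0$ and $s$ by
$$
N\,\mathbb E(|e|-w)_+^2=\tfrac14mw^2,\qquad s=NS(w). \tag{3}
$$
The first equation has exactly one solution, by monotonicity.

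**Theorem 5.** Under Assumptions 1 and 4,
$$
s\sim\begin{cases}\frac12\,m\ln^2(N/m)&\text{in case (G)},\\[4pt]
(\kappa N)^{\frac2{\alpha+2}}\left(\frac{(\alpha+1)(\alpha+2)}8\,m\right)^{\frac{\alpha}{\alpha+2}}&\text{in case (B)}.\end{cases} \tag{4}
$$
If moreover $s\ln N=o(m^2)$ and $n=o(s)$, then, uniformly over all $D$ with $|D|\le n$,
$$
s^*(D)=(1+o_P(1))\,s,\qquad V(F_D)=(1+o_P(1))\,\frac sN. \tag{5}
$$

Because of the uniformity, (5) covers optimal, greedy and all other discarding rules.

**Corollary 6.** Under all the conditions of Theorem 5, for any rule that discards $n$ samples, $\varepsilon_n(s^*(D))/V(F_D)\to1$ in probability. Let $\hat\varepsilon$ be any function of the data with $\mathbb P\{V(F_D)>\hat\varepsilon\}\le\beta$ for this system. Then, for every $\eta>0$,
$$
\mathbb P\{\hat\varepsilon\le(1-\eta)s/N\}\le\beta+o(1).
$$

**Theorem 7.** Let Assumption 1 hold, and let $e$ have an even density that is nonincreasing on $[0,\infty)$. Fix $\nu\in(0,1)$, let $S(q)=\nu$, and suppose that the density $f$ of $|e|$ is positive and continuous at $q$. If $(mN^2)^{1/3}\ln N=o(m^2)$, then optimal discarding of $\lfloor\nu N\rfloor$ samples gives
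$$
V(F_D)\ge\nu+(1-o_P(1))\left(\frac{3q^2f(q)^2}{4}\cdot\frac mN\right)^{1/3}. \tag{6}
$$

### 3.3 Three random matrix lemmas

In this subsection $\Sigma=I$, and $\Phi$ has rows $\phi_i^T$. Put
$$
A_i=\phi_i\phi_i^T-I,\qquad X(\mu)=\sum_i\mu_iA_i,\qquad \mathcal Q=\{Q\succeq0:\operatorname{Tr}Q=1\},
$$
and $\mathcal Q_K=\{Q\in\mathcal Q:\|Q\|_F\le K/\sqrt m\}$. Bernstein's inequality and a net of the sphere (Vershynin (2018), Chapters 2 and 4) give, for fixed $\mu$ and $u\ge0$,
$$
\mathbb P\{\|X(\mu)\|>C\sqrt{m+u}\,\|\mu\|+C(m+u)\|\mu\|_\infty\}\le2e^{-u}. \tag{7}
$$

**Lemma 8.** If $\mu$ is deterministic and $\sqrt m\|\mu\|_\infty=o(\|\mu\|)$, then
$$\max_{Q\in\mathcal Q}\langle Q,X(\mu)\rangle\le(2+o_P(1))\sqrt m\|\mu\|.$$

*Proof.* The maximum equals $\max_{\|v\|=1}G(\Phi v)$, where $G(x)=\sum\mu_i(x_i^2-1)$. Let $g\in\mathbb R^N$ and $h\in\mathbb R^m$ be independent standard Gaussian vectors. For compact $B\subset\mathbb R^N$ and unit vectors $u,v$, the Gaussian min–max comparison (Gordon (1988); Thrampoulidis et al. (2015)) gives
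$$
\mathbb P\Big\{\min_{v,\,x\in B}\max_u u^T(\Phi v-x)\le0\Big\}\le2\,\mathbb P\Big\{\min_{v,\,x\in B}\max_u\,[u^T(g-x)+h^Tv]\le0\Big\}.
$$
The index $x$ does not enter the covariances. The inequality says that
$$\mathbb P\{\Phi v\in B\text{ for some unit }v\}\le2\,\mathbb P\{\operatorname{dist}(g,B)\le\|h\|\}.$$
By exhaustion it also holds for the superlevel sets of $G$. Finally, for $\|z\|\le\|h\|$,
$$
G(g+z)\le G(g)+2\|h\|\Big(\sum\mu_i^2g_i^2\Big)^{1/2}+\|\mu\|_\infty\|h\|^2=(2+o_P(1))\sqrt m\|\mu\|.\qquad∎
$$

The next lemma attains the constant 2 simultaneously for all targets on almost $m^2$ samples.

**Lemma 9.** Let $m\le k\le N$ and $k\ln N=o(m^2)$. For every $\epsilon\in(0,1)$ there is $K$ such that the following holds w.h.p. For every index set $B$ with $|B|\le k$ and every $t\in\mathbb R^B$ with $\|t_+\|\le(2-\epsilon)\sqrt m$, some $Q\in\mathcal Q_K$ satisfies $\langle Q,A_i\rangle\ge t_i$ for all $i\in B$.

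*Proof.* Let $h_K(\lambda)=\max_{Q\in\mathcal Q_K}\langle Q,X(\lambda)\rangle$. By the minimax theorem, it suffices to prove $h_K(\lambda)\ge(2-\epsilon)\sqrt m$ for all unit vectors $\lambda\ge0$ with at most $k$ nonzero entries. Set $\eta=\epsilon/4$ and $L=33/\eta$. Constants in this proof may depend on $\epsilon$.

*(a) Small weights.* We claim that, for some $K_1$ and all large $m$,
$$
\mathbb Eh_{K_1}(\lambda)\ge(2\|\lambda\|-\eta)\sqrt m
\quad\text{if }\lambda\ge0,\ \|\lambda\|\le1,\ \|\lambda\|_\infty\le L/\sqrt m. \tag{8}
$$
Otherwise (8) fails along a sequence with $m,K_1\to\infty$. Pass to a subsequence on which $\|\lambda\|\to a$ and the mean spectral measure of $Y=X(\lambda)/\sqrt m$ converges to a measure $\pi$. By (7), $\pi$ has compact support and all moments converge.

Wick's formula expresses $\mathbb E\operatorname{Tr}X(\lambda)^j$ as a sum over pairings of $2j$ Gaussian factors. The subtraction of $I$ removes exactly the pairings that join two factors from the same matrix position. All remaining terms are nonnegative, because $\lambda\ge0$. For $j=2l$, the noncrossing pairings of the $2l$ matrices contribute at least $\frac1{l+1}\binom{2l}l m^{l+1}\|\lambda\|^{2l}$.

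The support of $\pi$ therefore has radius at least $2a$. Its right endpoint equals that radius, since otherwise a high odd moment would be negative. Choose a smooth compactly supported $\psi:\mathbb R\to[0,1]$ that vanishes below $2a-\eta/2$ and has $\int\psi\,d\pi=2p>0$.

With $\Lambda=\operatorname{diag}(\lambda)$, applying (7) to the weights $\lambda_i^2$ gives
$$
\mathbb E\|\Lambda\Phi\|^2\le C. \tag{9}
$$
The gradient of $m^{-1}\operatorname{Tr}\psi(Y)$ in $\Phi$ is $2m^{-3/2}\Lambda\Phi\psi'(Y)$. By the Gaussian Poincaré inequality, the variance of this statistic is $O(m^{-2})$. Hence w.h.p. at least $pm$ eigenvalues of $Y$ exceed $2a-\eta/2$. Their spectral projector, divided by its rank, eventually belongs to $\mathcal Q_{K_1}$. By (7), the exceptional event contributes $o(\sqrt m)$ to the expectation. This contradicts the failure of (8).

*(b) Arbitrary weights.* Split a unit vector $\lambda\ge0$ as $\lambda'+\lambda''$, where $\lambda''$ holds the entries above $L/\sqrt m$. Then $\|\lambda''\|_1\le\sqrt m/L$. Condition on the regressors in the support of $\lambda''$, and suppose that they satisfy
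$$
m/2\le\|\phi_i\|^2\le2m. \tag{10}
$$
The matrix $M=\sum\lambda_i''\phi_i\phi_i^T$ has $\|M\|_F\ge m\|\lambda''\|/2$ and $\operatorname{Tr}M\le2m^{3/2}/L$. Define
$$Q''=\frac{4\|\lambda''\|}{\sqrt m}\frac M{\|M\|_F},$$
with $Q''=0$ if $\lambda''=0$. Then
$$
\|Q''\|_F\le4/\sqrt m,\qquad\operatorname{Tr}Q''\le16/L,\qquad\langle Q'',M\rangle\ge2\sqrt m\|\lambda''\|^2.
$$
Let $Q'$ attain $h_{K_1}(\lambda')$, and put $K=K_1+4$. The matrix $(1-\operatorname{Tr}Q'')Q'+Q''$ lies in $\mathcal Q_K$. We have $\langle Q',M\rangle\ge0$, and $\langle Q'',X(\lambda')\rangle$ has conditional mean zero. So (8) gives, conditionally,
$$
\mathbb Eh_K(\lambda)\ge(2\|\lambda'\|+2\|\lambda''\|^2-\eta-33/L)\sqrt m\ge(2-2\eta)\sqrt m.
$$

*(c) Uniformity.* Paouris and Valettas (2018) proved that a square-integrable convex function $h$ of a standard Gaussian vector satisfies
$$\mathbb P\{h<\mathbb Eh-u\sqrt{\operatorname{Var}h}\}\le e^{-u^2/C},\qquad u>1.$$
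The function $h_K(\lambda)$ is convex in the unconditioned regressors. Its gradient has norm at most $2K\|\operatorname{diag}(\lambda')\Phi\|/\sqrt m$, so its conditional variance is at most $C/m$ by (9). Thus $h_K(\lambda)<(2-3\eta)\sqrt m$ has conditional probability at most $e^{-m^2/C}$.

Since $\ln N=o(m)$, (10) holds w.h.p. for all $i$. On that event $h_K$ is $2m\sqrt N$-Lipschitz in $\lambda$. The nonnegative $k$-sparse unit vectors have an $N^{-2}$-net with at most $(3N^3)^k=e^{o(m^2)}$ points. A union bound finishes the proof. ∎

For $\theta=(b,H)$, with $b\in\mathbb R^m$ and $H$ symmetric, define
$$
r_i(\theta)=b^T\phi_i+\langle H,A_i\rangle,\qquad|\theta|_1=\|b\|+\|H\|_*,\qquad|\theta|_2=\|b\|+\|H\|_F.
$$

**Lemma 10.** Fix an index set $J$ and integers $m\le k\le M$ with $|J|\le M$. With probability at least $1-2e^{-k}$, for all $\theta$ and all $B\subset J$ with $|B|\le k$,
$$
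\sum_{i\in B}|r_i(\theta)|\le C\sqrt{mk}\,|\theta|_1+Ck\ln(eM/k)\,|\theta|_2.
$$

*Proof.* Put $u=3k\ln(eM/k)$. For a fixed $B$ and fixed signs $\mu_i$, let
$$Z=\sup\Big\{\sum_{i\in B}\mu_ir_i(\theta):\ \sqrt{mk}\,|\theta|_1+u|\theta|_2\le1\Big\}.$$
By (7), $\mathbb EZ\le C$. The convex set $\{\|\Phi_B\|\le4\sqrt u\}$ has probability at least $1-e^{-u}$. On it, $Z$ is $8/\sqrt u$-Lipschitz in the Frobenius norm. Gaussian concentration for a Lipschitz extension gives $\mathbb P\{Z>C\}\le2e^{-u}$. There are at most $(2eM/k)^k\le e^{u-k}$ signed subsets. ∎

### 3.4 Proofs of the main results

Whitening reduces (1) to $\Sigma=I$. Write $b=c-c_0$. Replacing $(\phi_i,e_i)$ by $(\operatorname{sgn}(e_i)\phi_i,|e_i|)$ changes no constraint, and the regressors remain standard Gaussian and independent of the noise. We may therefore take $e\ge0$. Lemmas 8–10 are applied conditionally on the noise.

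**Proof of Theorem 5.**

*Step 1: the noise tail.* Since $m/N\to0$, $w$ tends to the upper endpoint of the noise, and $s=o(N)$. Put
$$
\delta=\sqrt{m/s},\qquad T_N(x)=S(w(1+\delta x))/S(w).
$$

In case (G), take unit variance. Then $\mathbb E(e-w)_+^2\sim2S(w)/w^2$, so (3) gives $s\sim mw^4/8$ and $w^2\sim2\ln(N/m)$. Also $T_N(x)\to T(x)=\exp(-\sqrt8\,x)$.

In case (B), let $x_0^2=(\alpha+1)(\alpha+2)/8$. Then $\mathbb E(e-w)_+^2\sim S(w)(\bar e-w)^2/(4x_0^2)$. Hence $(\bar e-w)/w\sim x_0\delta$ and $s\sim\kappa N(x_0\delta)^\alpha$. Also $T_N(x)\to T(x)=(1-x/x_0)_+^\alpha$.

This proves (4) and shows that $\delta\to0$. In both cases
$$
T_N(x)\le C\max\{\exp(-x),\exp(-Cx)\}\quad\text{for all }x. \tag{11}
$$
In case (G) this follows from log-concavity of the Gaussian tail, and in case (B) from $S(t)\le C(1-t/\bar e)_+^\alpha$.

Rescale the outputs so that $w=1$, and write $e_i=1+\delta x_i$. For fixed $x$ and $j\ge1$, Chebyshev's inequality and (11) give, in probability,
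$$
\frac{\#\{i:x_i>x\}}s\to T(x),\qquad\frac1s\sum_i(x_i-x)_+^j\to\int_x^\infty j(t-x)^{j-1}T(t)\,dt. \tag{12}
$$
By (3), the last limit is $1/4$ for $x=0$ and $j=2$. Let $\mathcal I=\{i:x_i>0\}$, and note that $\sqrt{ms}=\delta s$.

*Step 2: an upper bound on the cost.* For $w'>0$ and $Q\in\mathcal Q$, the predictor with $b=0$, $\gamma=w'/2$ and $P=w'^2Q/4$ costs $w'^2/2$. It covers sample $i$ exactly when
$$
\langle Q,A_i\rangle\ge t_i:=(2e_i/w'-1)_+^2-1. \tag{13}
$$
Take $w'=1+\delta x$ with $x$ fixed. By (12), uniformly over index sets $B$,
$$\sum_{i\in B}(t_i)_+^2=\frac{16m}s\sum_{i\in B}(x_i-x)_+^2+o_P(m).$$
Lemma 9 therefore has the following consequence.

> **(F)** For fixed $x\in\mathbb R$ and $\eta>0$ there is $K$ such that, w.h.p., every $B$ with $|B|\le2s$ and $\sum_{i\in B}(x_i-x)_+^2\le(\frac14-\eta)s$ is covered by such a predictor, with $Q\in\mathcal Q_K$ and cost $(1+\delta x)^2/2$.

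Apply (F) with $B=\mathcal I$ and any fixed $x>0$, choosing the feasible $Q$ of least Frobenius norm. This $Q$ is independent of the regressors outside $\mathcal I$, and those samples have $t_i\le-\delta x$ for large $N$. For fixed $Q\succeq0$, Laurent and Massart (2000, Lemma 1) give
$$
\mathbb P\{\langle Q,A_i\rangle\le-u\}\le\exp\big(-u^2/(4\|Q\|_F^2)\big). \tag{14}
$$
Since $m\delta^2=m^2/s\gg\ln N$, w.h.p. all the other samples are covered too. Discarding cannot raise the cost, and $x>0$ was arbitrary. Thus
$$
\operatorname{cost}(F_D)\le\tfrac12(1+o_P(\delta))^2. \tag{15}
$$
All estimates from here on are uniform in $|D|\le n$.

*Step 3: a rough description of the solution.* For $F_D$, write
$$P=\rho^2Q,\qquad\rho+\gamma=1+\delta\tau,\qquad\theta=(b,\rho Q/2),\qquad v=|\theta|_2,$$
with $\rho\ge0$ and $Q\in\mathcal Q$. We have
$$
2\operatorname{cost}(F_D)=(1+\delta\tau)^2+(\rho-\gamma)^2. \tag{16}
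$$
By (15), $\tau\le o_P(1)$, and w.h.p. $\rho\le1$ and $|\theta|_1\le1+v$. The inequality $\sqrt{1+u}\le1+u/2$ shows that
$$
r_i(\theta)\ge\delta(x_i-\tau)\qquad(i\notin D). \tag{17}
$$
Let $\zeta=\sqrt{\max(m,n)/s}\to0$. Lemma 10, with $k=\max(m,n)$ and $M=O(s)$, gives w.h.p.
$$
\sum_{i\in D:\ x_i>-1}|r_i(\theta)|\le C\zeta s(\delta+v). \tag{18}
$$

Let $r(\theta)$ be the analogue of $r_i(\theta)$ at a fresh regressor. For fixed $\theta$ it is a centered Gaussian polynomial of degree two, with variance $\|b\|^2+2\|H\|_F^2$. Hypercontractivity gives
$$
\mathbb E\,r(\theta)_-=\tfrac12\mathbb E|r(\theta)|\ge|\theta|_2/C. \tag{19}
$$
Let $\xi_i$ be independent random signs. For fixed $J$ and $\Theta$, and 1-Lipschitz $\psi$ with $\psi(0)=0$, symmetrization and contraction (Ledoux and Talagrand (1991)) give
$$
\mathbb E\sup_\Theta\Big|\sum_{i\in J}\big(\psi(r_i)-\mathbb E\psi(r)\big)\Big|\le4\,\mathbb E\sup_\Theta\Big|\sum_{i\in J}\xi_ir_i\Big|. \tag{20}
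$$

Take $J=\{i:-1<x_i\le0\}$, whose size is of order $s$, and $\Theta=\{|\theta|_1\le1\}$. By (7), the right side of (20) is $O(\delta s)$. Retained indices in $J$ have $r_i(\theta)\ge-2\delta$ w.h.p. Using $\psi(r)=r_-$, homogeneity, (18) and (19), we obtain
$$
v|J|/C\le2\delta|J|+C\zeta s(\delta+v)+O_P(\delta s)(1+v).
$$
Hence $v=O_P(\delta)$. Next, $\psi(r)=r$ and (18) give $\sum_{J\setminus D}r_i(\theta)=O_P(\delta s)$, so $\tau=O_P(1)$ by (17). Now (15) and (16) imply $\rho=\frac12+o_P(1)$.

*Step 4: the sharp width.* Put $\lambda_i=\min\{(x_i)_+,\zeta^{-1/2}\}$. By (11) and (12),
$$\|\lambda\|^2/s\to\tfrac14,\qquad\|\lambda\|_1/s\to a_1:=\int_0^\infty T>0.$$
Multiply (17) by $\lambda_i$ and sum. Restoring the discarded indices changes each side by $o_P(\delta s)$, after replacing $x_i$ by the smaller $\lambda_i$. This follows from (18) and $\sum_D\lambda_i^2\le\zeta s$. Also $b^T\sum\lambda_i\phi_i=o_P(\delta s)$. Therefore
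$$
\tfrac\rho2\langle Q,X(\lambda)\rangle\ge\delta s\big(\tfrac14-a_1\tau-o_P(1)\big).
$$
Lemma 8 applies because $\delta\zeta^{-1/2}\to0$. It gives $\langle Q,X(\lambda)\rangle\le(1+o_P(1))\delta s$. Since $\tau\le o_P(1)$, the two inequalities force
$$
\tau=o_P(1). \tag{21}
$$
They also show that, for some deterministic $\epsilon_N\to0$, w.h.p. $Q$ belongs to
$$
\mathcal K=\{Q'\in\mathcal Q:\langle Q',X(\lambda)\rangle\ge(1-\epsilon_N)\delta s\}.
$$

*Step 5: localization.* The set $\mathcal K$ depends only on the noise and on the regressors in $\mathcal I$. Let $J=\{i:-L<x_i\le0\}$ for a fixed $L>0$, so that $|J|\le Cs$ w.h.p. Let $\xi$ be a vector of random signs supported on $J$. The supports of $\lambda$ and $\xi$ are disjoint. For fixed $t>0$, Lemma 8 applied to $\lambda\pm t\xi$ gives
$$
t\sup_{Q'\in\mathcal K}|\langle Q',X(\xi)\rangle|\le\delta s\big(\sqrt{1+4Ct^2}-1+o_P(1)\big).
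$$
Divide by $t$ and let $t\downarrow0$. The supremum is thus $o_P(\delta s)$. Its expectation is $o(\delta s)$, because $\mathbb E\|X(\xi)\|^2=O(ms)$.

Condition on the data defining $\mathcal K$, and apply (20) to
$$\Theta=\{(b',tQ'):\ \|b'\|\le\sqrt\delta,\ 0\le t\le1,\ Q'\in\mathcal K\}.$$
The result is
$$
\sup_\Theta\Big|\sum_{i\in J}\big(\psi(r_i)-\mathbb E\psi(r)\big)\Big|=o_P(\delta s). \tag{22}
$$
W.h.p., $\Theta$ contains $\theta$, $(b,0)$ and $(0,Q)$. For $L<1$ and $\psi(r)=r_-$, relations (17)–(19), (21) and (22) give
$$v|J|/C\le L\delta|J|+o_P(\delta s),$$
where $C$ is the absolute constant in (19). Here $|J|/s\to T(-L)-1>0$, and $L$ may be arbitrarily small. Hence
$$
\|b\|+\|Q\|_F=o_P(\delta). \tag{23}
$$

*Step 6: the risk.* Let $z(\phi)=|b^T\phi|+|\phi^TQ\phi-1|$. Since $|\sqrt{1+u}-1|\le|u|$, the absolute residual minus the half-width is within $z(\phi)$ of $e-1-\delta\tau$. Therefore
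$$
\mathbb E_\phi T_N(\tau+z/\delta)\le NV(F_D)/s\le\mathbb E_\phi T_N(\tau-z/\delta).
$$
By (23), $\mathbb E_\phi\exp(Cz/\delta)\to1$ in probability for every fixed $C$. The monotone functions $T_N$ converge locally uniformly to $T$. By (11) and (21), both bounds tend to $T(0)=1$. This proves the second assertion of (5).

*Step 7: the count from above.* By Lemma 3 it suffices to count active samples. Each satisfies $z(\phi_i)\ge\delta|x_i-\tau|$. Fix a small $\eta>0$ and a large $L$, and consider three ranges.

First, there are $(T(-\eta)+o_P(1))s$ samples with $x_i>-\eta$.

Second, (22) and (23) give $\sum_{-L<x_i\le0}z(\phi_i)=o_P(\delta s)$. So only $o_P(s)$ samples with $-L<x_i\le-\eta$ are active.

Third, consider the sets $J_\ell=\{i:-2\ell<x_i\le-\ell\}$ for $\ell=L,2L,4L,\dots$. They are empty for $\ell>1/\delta$. By (11) and Chebyshev's inequality, w.h.p. $|J_\ell|\le s\exp(C\ell)$ for all $\ell$. Apply Lemma 10 to each with $k=\lceil s/\ell\rceil\ge m$. The total failure probability is $O(\exp(-m)\ln N)=o(1)$. If $J_\ell$ contained $k$ active samples, the lemma applied to $(b,0)$ and $(0,Q)$ would give, after division by $k$,
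$$
\delta\ell/2\le C\delta\sqrt\ell+C\ell(\|b\|+\|Q\|_F).
$$
For large $L$ this contradicts (23). These sets therefore contain at most $\sum_\ell s/\ell\le2s/L$ active samples.

Letting $\eta\downarrow0$ and $L\to\infty$ gives $s^*(D)\le(1+o_P(1))s$.

*Step 8: the count from below.* Fix $\eta\in(0,1)$, and choose $a>0$ with $T(a)>1-\eta/2$. W.h.p., every $B$ with $|B|\le(1-\eta)s$ omits at least $\eta s/3$ indices with $x_i>a$. For a sufficiently small fixed $\epsilon>0$, (12) then gives, w.h.p. and for all such $B$,
$$
\sum_{i\in B}(x_i+\epsilon)_+^2\le\big(\tfrac14-\eta a^2/6\big)s.
$$
By (F), each such $B$ can be covered at cost $(1-\epsilon\delta)^2/2$. By (16) and (21), this is w.h.p. less than the cost of $F_D$. Lemma 3 shows that $B$ cannot be the support set. Thus $s^*(D)\ge(1-o_P(1))s$. ∎

**Proof of Corollary 6.** Let $k\sim s$ and $\varepsilon=1-t$. Multiplying (2) by $\varepsilon^k$ gives
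$$
\frac{\beta}{(N+1)\varepsilon}\,\mathbb P\{\operatorname{Bin}(N-n+1,\varepsilon)>k\}-\binom{n+k}n\mathbb P\{\operatorname{Bin}(N,\varepsilon)=n+k\}.
$$
At $\varepsilon=(n+k)/N$ this is negative for large $k$: the first term is at most $1/k$, and the second is at least $1/(C\sqrt k)$. Both $\ln N$ and $\ln\binom{n+k}n$ are $o(k)$. Chernoff's bound therefore makes the expression positive for all $\varepsilon\ge(1+\eta)k/N$, for any fixed $\eta>0$ and large $k$. Hence $\varepsilon_n(k)\sim k/N$, and both claims follow from (5). ∎

**Proof of Theorem 7.** Fix $\epsilon\in(0,1)$, and put
$$g=\left(\frac{3mq^2}{4Nf(q)}\right)^{1/3},\qquad w'=q-(1-\epsilon)g.$$
As a comparison rule, discard the $\lfloor\nu N\rfloor$ largest $e_i$. The largest retained value is $q+O_P(N^{-1/2})=q+o_P(g)$. Let $B$ consist of the retained indices with $e_i>q-g$. Then $|B|=(1+o_P(1))Nf(q)g$, which has order $(mN^2)^{1/3}$. The targets (13) satisfy
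$$
\sum_{i\in B}(t_i)_+^2=(1+o_P(1))\frac{16Nf(q)}{3q^2}(1-\epsilon)^3g^3=(4(1-\epsilon)^3+o_P(1))\,m.
$$
Lemma 9 covers $B$, and we choose $Q$ as in Step 2. The other retained samples have $t_i\le-\epsilon g/q$. They are covered w.h.p. by (14), because $mg^2\gg\ln N$.

Optimal discarding thus has cost at most $w'^2/2$ w.h.p. Its mean half-width is then at most $\sqrt{\operatorname{Tr}P}+\gamma\le w'$. The original noise is symmetric and unimodal, so moving an interval's center away from $c_0^T\phi$ cannot improve its coverage. Moreover, $S$ is convex and nonincreasing on $[0,\infty)$. Jensen's inequality gives
$$
V(F_D)\ge S(w')=\nu+(1-\epsilon+o(1))f(q)g.
$$
Letting $\epsilon\downarrow0$ proves (6). ∎

*Remark 11.* Relations (21) and (23) explain these rates. On a fresh input, the model behaves like a band of constant half-width $w$. It covers the roughly $s$ training outputs beyond that band by aligning $P$ with their regressors, and this alignment does not carry over to new data. In effect, the program discards about $s$ samples even when $n=0$.

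*Remark 12.* The condition $s\ln N=o(m^2)$ is within a logarithmic factor of the largest possible range for (5), since a convex program has at most $d\sim m^2/2$ support samples. For $n=0$, the agreement between risk and count is known from Garatti and Campi (2022). The new content in that case is their common value (4).

## 4. SYSTEM IDENTIFICATION CASE STUDIES

The following figures are asymptotic consequences of the theorems, not simulations.

Take $N\sim m^{3/2}$ and $n\le m$. Parameters then greatly outnumber samples, so the a priori bounds are vacuous. Theorem 5 and Corollary 6 give:

| Noise | Support count | True risk and a posteriori certificate |
|---|---|---|
| Gaussian | $\frac18m\ln^2m$ | $\frac18m^{-1/2}\ln^2m$ |
| Uniform | $(3/4)^{1/3}m^{4/3}$ | $(3/4)^{1/3}m^{-1/6}$ |

Next take uniform noise, $n=0$, and a target risk $\varepsilon\to0$ with $m\varepsilon^2/\ln m\to\infty$. The ellipsoidal model reaches this risk at $N\sim3m/(4\varepsilon^3)$. The ball model, program (8) of Wang et al. (2020), has only $m+2$ variables, so $N\sim m/\varepsilon$ suffices for it by Campi and Garatti (2008).

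The advantage of counting support samples can also nearly disappear. With uniform noise, $n=0$ and $N\sim m^{5/2}/\ln^2m$, the count has order $d/\ln^{4/3}m$. No certificate then improves on the a priori one by more than a factor of order $\ln^{4/3}m$.

Finally, discard 10% of the samples optimally under Gaussian noise, in the range of Theorem 7. Then $q\approx1.645$ and $f(q)\approx0.206$ in standard units, and w.h.p. the risk is at least $0.1+0.44\,(m/N)^{1/3}$.

## 5. CONCLUSION

For Gaussian regressors and the stated noise laws and growth conditions, we found the leading terms of the support count and risk of the ellipsoidal IPM. When the number of discarded samples is negligible against the count, the certificate of Wang et al. (2020) is asymptotically exact. A better guarantee in that regime requires a different predictor. When a fixed fraction is discarded, we proved only the lower bound (6), and its sharpness remains open. Non-Gaussian regressors, including polynomial bases, are not covered.
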